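\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbf E}
\newcommand{\bX}{\mathbf X}
\newcommand{\hb}{\bar h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Nonanticipative Successive Refinement of a Tuple of Gaussian Markov Processes: The Rate Region at Small Enhancement Distortions}
\author{Claude}
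\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-layer nonanticipative coding of a tuple of jointly Gaussian Markov processes with nondegenerate driving noise is studied, in the limit of many independent copies. Both decoders have individual square-error fidelity criteria. For arbitrary base distortions, the whole rate region is determined when the enhancement distortions lie below an explicit threshold. It is attained by time sharing of linear Gaussian realizations, whose base layer describes the prediction error jointly with the difference of the two decoders' predictions. For a stationary scalar process the region is found in closed form whenever the nonanticipative rate distortion function at the enhancement distortion is at least half a bit. In this range, memory rules out successive refinability. The results are applied to the nonanticipative Gray--Wyner network at small distortions. If the tuple is time-invariant and observable from each component, then at the minimum sum rate both private rates vanish as the horizon grows.
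\end{abstract}

\section{Introduction}
The nonanticipatory epsilon entropy of Gorbunov and Pinsker \cite{gp}, or nonanticipative rate distortion function (NRDF), is the least mutual information $I(X^n;Y^n)$ between a process and a reproduction that meets a fidelity criterion and the causality condition ${\bf P}_{Y^t|X^n}={\bf P}_{Y^t|X^t}$. It describes sequential codes that act on many independent copies of the process, such as the pixels of a video frame \cite{vb,tsm,mi}. For Gaussian Markov processes it is the value of a convex program \cite{tanaka}. Charalambous and Stylianou \cite{cs} characterized the joint NRDF of a tuple of such processes with individual fidelity criteria. One of their motivations is the role of the classical joint rate distortion function in the network of Gray and Wyner \cite{gw}.

These results concern one decoder. The simplest network with two decoders is successive refinement, in which a base decoder receives one message and an enhancement decoder receives that message and a second one. Earlier work on such networks falls into three groups.
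\begin{itemize}
\item[1)] \emph{Memoryless sources.} A scalar Gaussian source is successively refinable, that is, both decoders can operate on the rate distortion function \cite{ec}. Vector sources with individual criteria are treated in \cite{nayak}. For the Gaussian Gray--Wyner network see \cite{var,xlc,scs}.
\item[2)] \emph{Scalable predictive coding.} Layered predictive coders lose efficiency because their two prediction loops hold different information. Rose and Regunathan \cite{rr} reduce this loss by an estimation-theoretic design of the enhancement predictor.
\item[3)] \emph{Other sequential networks.} Song, Chen, Wang and Liu \cite{song} find certain supporting hyperplanes of the rate region for sequential coding of a Gauss--Markov source that is robust to lost frames. They use extremal entropy inequalities and a saddle point argument, and theirs is the closest earlier work in method. Bounds for zero-delay multiple descriptions are given in \cite{fo}.
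\end{itemize}
However, we know of no characterization of the rate region of nonanticipative successive refinement of a Gaussian Markov process, even a scalar one.

In this paper we determine that region for multivariate tuples, provided the enhancement distortions are small. The difficulty is absent for memoryless sources. The base message at time $t$ corrects an error of which the enhancement decoder already knows a part. The encoder can reduce this redundancy by steering the base message away from that part, at the price of a higher base rate. A converse must therefore control the dependence between present base messages and past enhancement messages, for arbitrary codes.

\subsection{Problem Statement and Main Results}
Let $X_t=(X_{1,t}\T,X_{2,t}\T)\T\in\mathbb R^p$, with $X_{i,t}=C_iX_t\in\mathbb R^{p_i}$ and $p=p_1+p_2$, satisfy
\begin{equation}\label{src}
X_t=A_{t-1}X_{t-1}+W_t,\qquad W_t\sim\cN(0,Q_t),\quad Q_t\succ0,\qquad t=1,\dots,n,
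\end{equation}
where the $W_t$ are independent and $X_0=0$. We put $A_0=A_n=0$ and
\[
\kappa=\max_{1\le t\le n}\max\big\{\|Q_t^{-1}\|,\ \|A_{t-1}\T Q_t^{-1}A_{t-1}\|\big\}.
\]
For a sequence of matrices $P=(P_t)$ let $d(P)=(d_1(P),d_2(P))$, where $d_i(P)=\frac1n\sum_t\tr(C_iP_tC_i\T)$. By \cite[Theorem 4]{cs}, the joint NRDF per unit time at $\Delta=(\Delta_1,\Delta_2)$ is
\begin{equation}\label{nrdf}
R^*(\Delta)=\min\Big\{\frac1{2n}\sum_{t=1}^n\log\frac{|P_t^-|}{|P_t|}\ :\ 0\prec P_t\preceq P_t^-=A_{t-1}P_{t-1}A_{t-1}\T+Q_t,\ \ d(P)\le\Delta\Big\}.
\end{equation}
It is finite, convex and nonincreasing on $(0,\infty)^2$.

A \emph{two-layer code} acts on $L$ independent copies of \eqref{src}, which form the columns of $\bX_t\in\mathbb R^{p\times L}$. All terminals may share a random variable $\Upsilon$ independent of the source. At time $t$ the encoder maps $(\Upsilon,\bX^t)$ to binary strings $B_t$ and $E_t$. Define
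\[
\cB_t=\sigma(\Upsilon,B^t),\qquad \cM_t=\sigma(\Upsilon,B^t,E^{t-1}),\qquad \cE_t=\sigma(\Upsilon,B^t,E^t).
\]
The string $B_t$ belongs to a prefix-free set determined by $\cB_{t-1}$, and $E_t$ to one determined by $\cM_t$. The base reproduction $\mathbf Y_t^b$ is $\cB_t$-measurable, and the enhancement reproduction $\mathbf Y^e_t$ is $\cE_t$-measurable. Deterministic fixed-length codes are a special case.

The code \emph{achieves} $(R_b,R,\Delta^b,\Delta^e)$ if the expected length of $B^n$ is at most $nLR_b$ nats, the expected length of $(B^n,E^n)$ is at most $nLR$ nats, and
\[
\frac1{nL}\sum_{t=1}^n\E\|C_i(\bX_t-\mathbf Y_t^j)\|_F^2\le\Delta_i^j,\qquad i=1,2,\quad j=b,e.
\]
Let $\cO\subset\mathbb R^6$ be the closure of the set of vectors achieved for some $L$. It is convex, because $\Upsilon$ can select among codes. For positive distortions, the \emph{rate region} is
\[
\cR_n(\Delta^b,\Delta^e)=\{(R_b,R):(R_b,R,\Delta^b,\Delta^e)\in\cO\}.
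\]

The first part of the paper gives

(R1) a family of lower bounds that hold for all two-layer codes (Theorem~\ref{thm:lb}).

\noindent The second part matches these bounds with Gaussian realizations, and gives

(R2) the whole region $\cR_n(\Delta^b,\Delta^e)$, for every tuple \eqref{src} and every $\Delta^b$, provided that
\begin{equation}\label{thr}
\Delta_i^e\le\kappa^{-1}\exp\Big\{-\frac{2R^*(\Delta^b)+p+1}{p_i}\Big\},\qquad i=1,2
\end{equation}
(Theorem~\ref{thm:main});

(R3) a closed form for the per unit time region of a stationary scalar process $X_t=aX_{t-1}+W_t$, provided that $a^2\Delta^e\le\E W_t^2$ (Theorem~\ref{thm:scalar});

(R4) a proof that, for time-invariant tuples observable from each component and at small distortions, the nonanticipative analog of lossy common information is the entire joint NRDF, up to $O(1/n)$ (Theorem~\ref{thm:gw}).

\section{Lower Bounds for Two-Layer Nonanticipative Codes}

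\subsection{Notation}
Logarithms are natural. The determinant, operator norm and Frobenius norm are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\preceq$ is the semidefinite order, and vectors are compared coordinatewise. The quadratic form of a symmetric $2p\times2p$ matrix $\Theta$ at $(x,z)\in\mathbb R^p\times\mathbb R^p$ is $\Theta[x,z]$. Relative entropy is $\mathbb D(\cdot\|\cdot)$. We write $V_N$ for an $\cN(0,N)$ vector, or $L$ independent copies of one, independent of everything else. For $p\times L$ random matrices,
\[
\hb(\cdot|\cA)=\tfrac2Lh(\cdot|\cA)-p\log(2\pi e).
\]
The \emph{error covariance} of $\bX_t$ given $\cA$ is $\frac1L\E\{(\bX_t-\E[\bX_t|\cA])(\bX_t-\E[\bX_t|\cA])\T\}$. For a given code, $D_t',M_t',P_t'$ denote the error covariances given $\cB_t,\cM_t,\cE_t$. Throughout, $\mu\ge0$ and $\alpha=1+\mu$.

\subsection{Relative Entropy along Gaussian Observations}
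We need three lemmas. The first is proved by the semigroup interpolation of Bakry and \'Emery \cite{be}, with a matrix in place of time. Part (b) is a relative of Costa's inequality \cite{costa}, and the use of a monotone matrix in part (c) is in the spirit of \cite{lehec}.

\begin{lemma}\label{lem:div}
Let $X^G\sim\cN(0,\Sigma)$ with $\Sigma\succ0$, and let $\mathbb D(X\|X^G)<\infty$. There is a function $\delta$ on $\{\Omega:0\preceq\Omega\preceq\Sigma^{-1}\}$ such that, whenever $C\Sigma C\T+N\succ0$,
\begin{equation}\label{om}
2\,\mathbb D(CX+V_N\|CX^G+V_N)=\delta(\Omega),\qquad \Omega=C\T(C\Sigma C\T+N)^{-1}C.
\end{equation}
For arguments in its domain the following hold.

(a) $\delta(0)=0$, and $\delta$ is nondecreasing.

(b) If $\Omega_3\preceq\Omega_2\preceq\Omega_1$ and $\Omega_0\succeq\Omega_1+\mu(\Omega_2-\Omega_3)$, then $\delta(\Omega_0)\ge\delta(\Omega_1)+\mu\big(\delta(\Omega_2)-\delta(\Omega_3)\big)$.

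(c) If $\Omega_3=\Omega_2+\Omega_1/\alpha$, then $\delta(\Sigma^{-1})+\mu\delta(\Omega_3)\ge\delta(\Omega_1)+\alpha\delta(\Omega_2)$.
\end{lemma}
\begin{proof}
By a linear change of variables, let $\Sigma=I$. Let $f$ be the density of $X$ with respect to the law of $X^G$. Put $\cT_Nf(x)=\E f(x+V_N)$ and $f_\Omega=\cT_{I-\Omega}f$. Given $CX^G+V_N$, the law of $X^G$ is $\cN(m,I-\Omega)$, where $m\sim\cN(0,\Omega)$. The likelihood ratio of the observation is therefore $f_\Omega(m)$, and \eqref{om} holds with
\[
\delta(\Omega)=2\,\cT_\Omega(f_\Omega\log f_\Omega)(0).
\]
We may assume that $f$ is a positive constant plus a nonnegative smooth function of compact support. Indeed, such densities approximate $f$ in the Orlicz norm $L\log L$, conditional expectation contracts that norm, and entropy is continuous in it.

Differentiation along a segment, using the heat equation, gives
\[
\delta(\Omega')-\delta(\Omega)=\int_0^1\tr\big(\cJ(\Omega+s(\Omega'-\Omega))(\Omega'-\Omega)\big)ds,\qquad
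\cJ(\Omega)=\cT_\Omega\Big(\frac{\nabla f_\Omega\nabla f_\Omega\T}{f_\Omega}\Big)(0)\succeq0.
\]
This proves (a). If $\Omega\preceq\Omega'$, then $f_\Omega=\cT_{\Omega'-\Omega}f_{\Omega'}$. The Cauchy--Schwarz inequality gives $\nabla f_\Omega\nabla f_\Omega\T/f_\Omega\preceq\cT_{\Omega'-\Omega}(\nabla f_{\Omega'}\nabla f_{\Omega'}\T/f_{\Omega'})$, so $\cJ(\Omega)\preceq\cJ(\Omega')$.

(b) By this monotonicity,
\[
\delta(\Omega_0)-\delta(\Omega_1)\ge\tr\big(\cJ(\Omega_1)(\Omega_0-\Omega_1)\big)\ge\mu\tr\big(\cJ(\Omega_1)(\Omega_2-\Omega_3)\big)\ge\mu\big(\delta(\Omega_2)-\delta(\Omega_3)\big).
\]

(c) Put $\bar\cJ=\int_0^1\cJ(s\Omega_2)ds$, so that $\delta(\Omega_2)=\tr(\bar\cJ\Omega_2)$. Monotonicity gives
\[
\delta(\Omega_3)-\delta(\Omega_2)\ge\frac1\alpha\tr(\bar\cJ\Omega_1),\qquad
\delta(I)-\delta(\Omega_1)\ge\int_0^1\tr\big(\cJ(sI)(I-\Omega_1)\big)ds\ge\tr\big(\bar\cJ(I-\Omega_1)\big).
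\]
Add $\mu$ times the first inequality to the second. The right side becomes $\tr(\bar\cJ(I-\Omega_1/\alpha))$, which is at least $\delta(\Omega_2)$ because $\Omega_3\preceq I$.
\end{proof}

Let $\cA$ be one of $\cB_t,\cM_t,\cE_t$, for a code of finite rate. Then $h(\bX_t|\cA)$ is finite. Fix any $\Sigma\succ0$. We apply Lemma~\ref{lem:div} to the conditional law of $\bX_t-\E[\bX_t|\cA]$, with all matrices tensored with $I_L$, take expectations and divide by $L$. The resulting function, again written $\delta$, satisfies (a)--(c). If $\Sigma'$ is the error covariance given $\cA$, then for a $p\times p$ matrix $C$ and $\Omega$ as in \eqref{om},
\begin{equation}\label{id}
\hb(C\bX_t+V_N|\cA)=\log|C\Sigma C\T+N|+\tr\big(\Omega(\Sigma'-\Sigma)\big)-\delta(\Omega).
\end{equation}

The second lemma is the familiar converse for a single decoder.

\begin{lemma}\label{lem:cut}
If $(R_b,R)\in\cR_n(\Delta^b,\Delta^e)$, then $R_b\ge R^*(\Delta^b)$ and $R\ge R^*(\Delta^e)$.
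\end{lemma}
\begin{proof}
Every code satisfies $2nR_b\ge\sum_t\{\hb(\bX_t|\cB_{t-1})-\hb(\bX_t|\cB_t)\}$. By \eqref{id} with $\Sigma=D_t'$ and Lemma~\ref{lem:div}(a),
\[
\hb(\bX_{t+1}|\cB_t)-\hb(\bX_t|\cB_t)\ge\log|A_tD_t'A_t\T+Q_{t+1}|-\log|D_t'|.
\]
Also $\hb(\bX_1|\cB_0)=\log|Q_1|$ and $\hb(\bX_n|\cB_n)\le\log|D_n'|$. Since $(D_t')$ is feasible in \eqref{nrdf}, the first bound follows. For the second, replace $\cB_t$ by $\cE_t$.
\end{proof}

The third lemma is the enhancement identity of Weingarten, Steinberg and Shamai \cite{wss}.

\begin{lemma}\label{lem:enh}
Let $\Sigma,\Sigma'\succ0$, $N\succeq0$ and $\Phi=\Sigma^{-1}-(\Sigma+N)^{-1}$. If $\Phi(\Sigma'-\Sigma)=0$, then
\[
(\Sigma'+N)^{-1}=(\Sigma')^{-1}-\Phi,\qquad |\Sigma'+N|/|\Sigma+N|=|\Sigma'|/|\Sigma|.
\]
\end{lemma}
\begin{proof}
Adding $I$ to $(\Sigma+N)^{-1}(\Sigma'-\Sigma)=\Sigma^{-1}(\Sigma'-\Sigma)$ gives $(\Sigma+N)^{-1}(\Sigma'+N)=\Sigma^{-1}\Sigma'$. This proves the second claim. It also gives $(\Sigma'+N)^{-1}=(\Sigma')^{-1}(I-\Sigma\Phi)$, and $\Sigma\Phi=\Sigma'\Phi$ proves the first.
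\end{proof}

\subsection{A Sequential Lower Bound on Weighted Rates}
Fix $\varepsilon\ge0$. For $t=1,\dots,n$, consider $p\times p$ matrices $D_t,M_t,P_t\succ0$, $N_t\succeq N_t^0\succeq0$ and $N_t^1\succeq0$. Put $D_0=P_0=0$ and
\begin{align}
P_t^-&=A_{t-1}P_{t-1}A_{t-1}\T+Q_t,& D_t^-&=A_{t-1}D_{t-1}A_{t-1}\T+Q_t+\varepsilon I,\label{pred}\\
\Gamma_t^e&=(P_t^-+N_t^0)^{-1}-(P_t^-+N_t)^{-1},&\Gamma_t^b&=(D_t^-+N_t)^{-1}.\nonumber
\end{align}
We call these matrices a \emph{certificate} for the weights $(\mu,\Lambda_t^b,\Lambda_t^e)$ if the following hold for all $t$. Terms that contain $A_n$ are zero.
\begin{itemize}
\item[(C1)] $\alpha(D_t+N_t)^{-1}=\Lambda_t^b+\alpha A_t\T\Gamma_{t+1}^bA_t$, and $\Lambda_t^b\succeq0$.
\item[(C2)] $(P_t+N_t^1)^{-1}=\Lambda_t^e+\alpha A_t\T\Gamma_{t+1}^eA_t$, and $\Lambda_t^e\succeq A_t\T\big((P_{t+1}^-)^{-1}-\Gamma_{t+1}^e\big)A_t$.
\item[(C3)] $(M_t+N_t^0)^{-1}=(M_t+N_t)^{-1}+\alpha^{-1}(M_t+N_t^1)^{-1}$.
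\item[(C4)] $\Phi_t(P_t^--M_t)=0$, where $\Phi_t=M_t^{-1}-(M_t+N_t^0)^{-1}\succeq0$.
\end{itemize}
The \emph{value} of the certificate at time $t$ is
\begin{equation}\label{val}
v_t=\alpha\log\frac{|D_t^-+N_t|\,|M_t+N_t|\,|P_t^-|}{|D_t+N_t|\,|P_t^-+N_t|\,|M_t|}+\log\frac{|M_t+N_t^1|}{|P_t+N_t^1|}.
\end{equation}

\begin{theorem}\label{thm:lb}
Given a certificate, every two-layer code with rates $(R_b,R)$ satisfies
\[
2n(\mu R_b+R)+\sum_{t=1}^n\tr\big(\Lambda_t^b(D_t'-D_t)+\Lambda_t^e(P_t'-P_t)\big)\ge\sum_{t=1}^n\big(v_t-\alpha\log|I+\varepsilon Q_t^{-1}|\big).
\]
\end{theorem}
\begin{proof}
Put $Z_t=\bX_t+V_{N_t}$, $Z_t^0=\bX_t+V_{N_t^0}$ and $Z_t^1=\bX_t+V_{N_t^1}$. We bound the dependence between $B_t$ and the past enhancement messages by Ozarow's device \cite{oz,wv}:
\[
I(B_t;\cE_{t-1}|\cB_{t-1})=I(B_t;Z_t,\cE_{t-1}|\cB_{t-1})-I(B_t;Z_t|\cE_{t-1})\ge I(B_t;Z_t|\cB_{t-1})-I(B_t;Z_t|\cE_{t-1}).
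\]
Moreover,
\begin{align*}
H(B_t|\cB_{t-1})&=I(B_t;\cE_{t-1}|\cB_{t-1})+H(B_t|\cE_{t-1}),\\
\alpha H(B_t|\cE_{t-1})&\ge I(B_t;\bX_t|\cE_{t-1})+\mu I(B_t;Z_t^0|\cE_{t-1}),\qquad H(E_t|\cM_t)\ge I(E_t;Z_t^1|\cM_t).
\end{align*}
With $g_t(\cA)=\hb(\bX_t|\cA)+\mu\hb(Z_t^0|\cA)-\alpha\hb(Z_t|\cA)$, these give
\begin{align}
\tfrac2L\big\{\alpha H(B_t|\cB_{t-1})+H(E_t|\cM_t)\big\}\ge{}&\alpha\hb(Z_t|\cB_{t-1})-\alpha\hb(Z_t|\cB_t)+g_t(\cE_{t-1})-g_t(\cM_t)\nonumber\\
&+\hb(Z_t^1|\cM_t)-\hb(Z_t^1|\cE_t).\label{step}
\end{align}
The sum over $t$ of the left side is at most $2n(\mu R_b+R)$.

From each entropy $\hb(\bX_t+V_N|\cA)$ in \eqref{step} subtract $\log|\Sigma+N|$, where $\Sigma=D_t^-,D_t,P_t^-,M_t,P_t$ for $\cA=\cB_{t-1},\cB_t,\cE_{t-1},\cM_t,\cE_t$, respectively. By (C4) and Lemma~\ref{lem:enh}, the subtracted terms, with their coefficients, add up to $v_t$. We sum the remainders over $t$ and group them by the conditioning $\sigma$-field. Note that $\bX_{t+1}-A_t\bX_t$ is independent of $(\bX_t,\cE_t)$.

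(i) \emph{Terms conditioned on $\cB_t$, $1\le t<n$.} By data processing, adding $V_{\varepsilon I}$ to $Z_{t+1}$ increases $\hb(Z_{t+1}|\cB_t)$ by at most $\log|I+\varepsilon Q_{t+1}^{-1}|$. After this addition, apply \eqref{id} with $\Sigma=D_t$. By (C1), the remainders total at least
\[
-\tr\big(\Lambda_t^b(D_t'-D_t)\big)+\alpha\big\{\delta((D_t+N_t)^{-1})-\delta(A_t\T\Gamma^b_{t+1}A_t)\big\}-\alpha\log|I+\varepsilon Q_{t+1}^{-1}|.
\]
The term in braces is nonnegative by (C1) and Lemma~\ref{lem:div}(a).

(ii) \emph{Terms conditioned on $\cE_t$, $1\le t<n$.} Let $\Omega_0=(P_t+N_t^1)^{-1}$. Let $\Omega_1,\Omega_2,\Omega_3$ be $A_t\T(P_{t+1}^-+N)^{-1}A_t$ for $N=0,N_{t+1}^0,N_{t+1}$, respectively. By \eqref{id} with $\Sigma=P_t$, the remainders total
\[
\tr\big((\Omega_1+\mu\Omega_2-\alpha\Omega_3-\Omega_0)(P_t'-P_t)\big)+\big\{\delta(\Omega_0)-\delta(\Omega_1)-\mu\delta(\Omega_2)+\alpha\delta(\Omega_3)\big\}.
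\]
The inequality in (C2) says that $\Omega_0\succeq\Omega_1+\mu(\Omega_2-\Omega_3)$. Hence the term in braces is nonnegative by Lemma~\ref{lem:div}(a),(b). By Lemma~\ref{lem:enh}, $\Omega_1-\Omega_2=A_t\T\Phi_{t+1}A_t$. The trace therefore equals $\tr\big((A_t\T\Phi_{t+1}A_t-\Lambda_t^e)(P_t'-P_t)\big)$.

(iii) \emph{Terms conditioned on $\cM_t$.} Now let $\Omega_1,\Omega_2,\Omega_3$ be $(M_t+N)^{-1}$ for $N=N_t^1,N_t,N_t^0$, respectively. By \eqref{id} with $\Sigma=M_t$ and by (C3), the remainders total
\[
-\tr\big(\Phi_t(M_t'-M_t)\big)+\big\{\delta(M_t^{-1})+\mu\delta(\Omega_3)-\alpha\delta(\Omega_2)-\delta(\Omega_1)\big\}.
\]
The term in braces is nonnegative by (C3) and Lemma~\ref{lem:div}(c).

(iv) \emph{End terms.} Since $\bX_1$ is Gaussian and independent of $\Upsilon$, the terms conditioned on $\cB_0$ and $\cE_0$ total at least $-\alpha\log|I+\varepsilon Q_1^{-1}|$. Since $\delta\ge0$, those conditioned on $\cB_n$ and $\cE_n$ total at least $-\tr\big(\Lambda_n^b(D_n'-D_n)+\Lambda_n^e(P_n'-P_n)\big)$.

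Finally, by (C4) the terms that contain $\Phi_t$ add up to
\[
\tr\big(\Phi_t(A_{t-1}P_{t-1}'A_{t-1}\T+Q_t-M_t')\big).
\]
This is nonnegative, because $A_{t-1}P_{t-1}'A_{t-1}\T+Q_t$ is the error covariance of $\bX_t$ given $\cE_{t-1}\subseteq\cM_t$.
\end{proof}

\section{Rate Region of Multivariate Gaussian Markov Processes with Individual MSE Criteria}

\subsection{Realization of the Two Reproduction Processes}
\begin{definition}\label{def:real}
A \emph{Gaussian realization} is a sequence $(\varepsilon_t,K_t,P_t)$, $t=1,\dots,n$, of numbers $\varepsilon_t\ge0$, $2p\times2p$ matrices $K_t$ and $p\times p$ matrices $P_t$, such that
\begin{equation}\label{feas}
0\prec K_t\preceq K_t^-,\qquad 0\prec P_t\preceq M_t.
\end{equation}
Here $D_t,T_t,G_t,M_t,K_t^-$ and $S_t$ are defined by
\[
K_t=\begin{pmatrix}D_t&T_tG_t\\G_tT_t\T&G_t\end{pmatrix},\quad M_t=D_t-T_tG_tT_t\T,\quad
K_t^-=\begin{pmatrix}D_t^-&S_t\\S_t&S_t\end{pmatrix},\quad S_t=D_t^--P_t^-,
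\]
and $P_t^-,D_t^-$ are given by \eqref{pred} with $\varepsilon=\varepsilon_t$. The \emph{performance vector} of the realization is $(r_b,r,d(D),d(P))$, where
\[
r_b=\frac1{2n}\sum_{t=1}^n\log\frac{|K_t^-|}{|K_t|},\qquad r=r_b+\frac1{2n}\sum_{t=1}^n\log\frac{|M_t|}{|P_t|}.
\]
Let $\cG\subset\mathbb R^6$ be the closed convex hull of the vectors that are coordinatewise at least some performance vector.
\end{definition}

Taking Schur complements in \eqref{feas} gives $M_t\preceq P_t^-$. Also $|K_t^-|=|S_t||P_t^-|$ and $|K_t|=|G_t||M_t|$. Hence
\begin{equation}\label{red}
r=\frac1{2n}\sum_{t=1}^n\Big(\log\frac{|P_t^-|}{|P_t|}+\gamma_t\Big),\qquad\gamma_t=\log\frac{|S_t|}{|G_t|}\ge0.
\end{equation}
The first term is the objective of \eqref{nrdf}. The second is the redundancy of the base message at the enhancement decoder. We shall also use
\begin{equation}\label{forms}
\begin{aligned}
K_t^{-1}[x,z]&=(x-T_tz)\T M_t^{-1}(x-T_tz)+z\T G_t^{-1}z,\\
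(K_t^-)^{-1}[x,z]&=(x-z)\T(P_t^-)^{-1}(x-z)+z\T S_t^{-1}z.
\end{aligned}
\end{equation}

Each stage of the next construction is a test channel of the kind used in Kaspi's problem \cite{kaspi,pdt}, where the encoder and one decoder share side information. Here the code itself creates that side information.

\begin{theorem}\label{thm:ach}
$\cG\subseteq\cO$.
\end{theorem}
\begin{proof}
Fix a realization, and consider first one copy of the source. Start from $Y_0^b=Y_0^e=0$. Suppose that $X_{t-1}-Y_{t-1}^e$ and $Y_{t-1}^e-Y_{t-1}^b$ are independent centered Gaussian vectors with covariances $P_{t-1}$ and $D_{t-1}-P_{t-1}$. Take $V_{\varepsilon_tI}$ from the shared randomness and put
\[
\bar Y=A_{t-1}Y_{t-1}^b+V_{\varepsilon_tI},\qquad\xi=X_t-\bar Y,\qquad\zeta=A_{t-1}Y_{t-1}^e-\bar Y.
\]
Then $(\xi,\zeta)\sim\cN(0,K_t^-)$, and the enhancement decoder knows $\zeta$.

Generate $U=(\hat\xi,\hat\zeta)$ from $(\xi,\zeta)$ through the Gaussian channel for which $(\xi,\zeta)-U\sim\cN(0,K_t)$ is independent of $U$. The vector
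\begin{equation}\label{eta}
\eta=\xi-\hat\xi-T_t(\zeta-\hat\zeta)\sim\cN(0,M_t)
\end{equation}
is independent of $(U,\zeta)$. Generate $U'$ from $\eta$ through the Gaussian channel for which $\eta-U'\sim\cN(0,P_t)$ is independent of $U'$. Set
\[
Y_t^b=\bar Y+\hat\xi,\qquad Y_t^e=Y_t^b+T_t(\zeta-\hat\zeta)+U'.
\]
Then $X_t-Y_t^e=\eta-U'$ is independent of $Y_t^e-Y_t^b$, whose covariance is $T_tG_tT_t\T+M_t-P_t=D_t-P_t$. This completes the induction. The two channels have mutual informations $\frac12\log(|K_t^-|/|K_t|)$ and $\frac12\log(|M_t|/|P_t|)$.

By the strong functional representation lemma \cite{le}, a channel with mutual information $I$ bits can be simulated exactly, using shared randomness and a prefix code of expected length at most $I+\log_2(I+1)+5$ bits. Apply it, with fresh shared randomness each time, to the $L$-fold products of the two channels. Let $B_t$ convey $U$ and $E_t$ convey $U'$, and let $L\to\infty$. The performance vector then lies in $\cO$, which is closed and convex.
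\end{proof}

\subsection{Kuhn--Tucker Conditions and the Rate Region}
For $\lambda^b,\lambda^e\in[0,\infty)^2$, put $\Lambda^j=\diag(\lambda_1^jI_{p_1},\lambda_2^jI_{p_2})$ for $j=b,e$, and
\[
\ell(R_b,R,\Delta^b,\Delta^e)=2\mu R_b+2R+\lambda^b\cdot\Delta^b+\lambda^e\cdot\Delta^e.
\]
Our condition on the weights is
\begin{equation}\label{cond}
\Lambda^e\succ0,\qquad\Lambda^e\succeq A_{t-1}\T Q_t^{-1}A_{t-1},\quad t=1,\dots,n.
\end{equation}
It involves neither $\mu$ nor $\lambda^b$. The next theorem turns the first-order conditions of the Gaussian problem into a certificate. It does not require that problem to be convex.

\begin{theorem}\label{thm:kkt}
Let $\varepsilon>0$ and $\Lambda^b\succ0$, and assume \eqref{cond}. Then $\ell$ has a minimizer among the realizations with all $\varepsilon_t=\varepsilon$. Its matrices $D_t,M_t,P_t$ extend to a certificate for $(\mu,\Lambda^b,\Lambda^e)$, with
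\begin{equation}\label{match}
\frac{|M_t+N_t^1|}{|P_t+N_t^1|}=\frac{|M_t|}{|P_t|},\qquad v_t=\alpha\log\frac{|K_t^-|}{|K_t|}+\log\frac{|M_t|}{|P_t|}.
\end{equation}
\end{theorem}
\begin{proof}
(i) \emph{Existence and multipliers.} The objective is
\[
n\ell=\sum_{t=1}^n\Big\{\alpha\log\frac{|K_t^-|}{|K_t|}+\log\frac{|M_t|}{|P_t|}+\tr(\Lambda^bD_t+\Lambda^eP_t)\Big\},
\]
and each of its terms is nonnegative. The feasible set is bounded, and on it $P_t^-\succeq Q_t$ and $S_t\succeq\varepsilon I$. On a sublevel set, therefore, $|K_t|$ and then $|P_t|$ are bounded away from zero. Sublevel sets are thus compact, and a minimizer exists.

The matrix $K_t^-$ is affine in $(K_{t-1},P_{t-1})$, and the Schur complement $M_t$ is concave in $K_t$. Hence the constraints \eqref{feas} are convex. They hold strictly for the recursive choice $K_t=K_t^-/2$, $P_t=M_t/2$. Since the objective is smooth, there are $\Theta_t,\Xi_t\succeq0$ such that the minimizer is a stationary point of
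\[
n\ell+\sum_{t=1}^n\big\{\alpha\tr\big(\Theta_t(K_t-K_t^-)\big)+\tr\big(\Xi_t(P_t-M_t)\big)\big\},
\]
with $\Theta_t(K_t^--K_t)=0$ and $\Xi_t(M_t-P_t)=0$.

We construct $N_t,N_t^0,N_t^1$ by backward induction on $t$, and prove at the same time that
\begin{equation}\label{ind}
\big((K_t^-)^{-1}-\Theta_t\big)[x,z]=x\T\Gamma_t^bx+(x-z)\T\Gamma_t^e(x-z).
\end{equation}
If \eqref{ind} holds at time $t+1$, the differential of $\log|K_{t+1}^-|-\tr(\Theta_{t+1}K_{t+1}^-)$ is
\[
\tr(A_t\T\Gamma_{t+1}^bA_t\,dD_t)+\tr(A_t\T\Gamma_{t+1}^eA_t\,dP_t).
\]
For $t=n$ this term is absent. From now on we omit the index $t$.

(ii) \emph{Stationarity.} Stationarity in $P$ reads
\[
P^{-1}-\Xi=\Lambda^e+\alpha A\T\Gamma_{t+1}^eA\succ0.
\]
Define $N^1\succeq0$ by $(P+N^1)^{-1}=P^{-1}-\Xi$. This is the equality in (C2). The inequality in (C2) follows from \eqref{cond}, $P_{t+1}^-\succeq Q_{t+1}$ and $\Gamma_{t+1}^e\succeq0$. Lemma~\ref{lem:enh} gives $(M+N^1)^{-1}=M^{-1}-\Xi$ and the first identity in \eqref{match}.

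Write $y=x-Tz$. Since $dM=(I,-T)\,dK\,(I,-T)\T$, stationarity in $K$ reads
\begin{equation}\label{statK}
\Theta[x,z]=K^{-1}[x,z]-x\T\Omega x-\alpha^{-1}y\T(M+N^1)^{-1}y,\qquad\Omega=\alpha^{-1}\Lambda^b+A\T\Gamma_{t+1}^bA\succ0.
\end{equation}
Hence $K^{-1}[x,z]\ge x\T\Omega x$. Minimizing over $z$ gives $D^{-1}\succeq\Omega$. Thus $N=\Omega^{-1}-D\succeq0$ satisfies (C1).

(iii) \emph{Splitting of $\Theta$.} By \eqref{forms} and \eqref{statK}, $\Theta[x,z]=y\T\Phi y+\Psi[x,z]$, where
\begin{align*}
\Phi&=M^{-1}-(M+N)^{-1}-\alpha^{-1}(M+N^1)^{-1},\\
\Psi[x,z]&=y\T(M+N)^{-1}y+z\T G^{-1}z-x\T(D+N)^{-1}x.
\end{align*}
For a Gaussian pair with covariance $K+\diag(N,0)$, the form $\Psi$ is the joint exponent minus the exponent of the first marginal. It is therefore the conditional exponent:
\[
\Psi[x,z]=(z-\Pi x)\T F^{-1}(z-\Pi x),\qquad\Pi=GT\T(D+N)^{-1},\qquad|F|=\frac{|G||M+N|}{|D+N|},
\]
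where $F\succ0$ is the conditional covariance of the second component given the first. On the subspace $z=\Pi x$ the form $\Psi$ vanishes, while $y=(M+N)(D+N)^{-1}x$ ranges over $\mathbb R^p$. Hence $\Phi\succeq0$. Define $N^0$ by $(M+N^0)^{-1}=M^{-1}-\Phi$. Then $0\preceq N^0\preceq N$, and (C3) holds.

(iv) \emph{Complementary slackness.} Take $\xi,\zeta,U=(\hat\xi,\hat\zeta)$ and $\eta$ as in the proof of Theorem~\ref{thm:ach}. The covariance of $U$ is $K^--K$, so $\Theta[\hat\xi,\hat\zeta]=0$ almost surely. Both parts of $\Theta$ are nonnegative. Therefore
\begin{equation}\label{slack}
\hat\zeta=\Pi\hat\xi,\qquad\Phi(\hat\xi-T\hat\zeta)=0\qquad\text{a.s.}
\end{equation}

Put $\omega=\xi+V_N$. By \eqref{slack}, $\zeta-\Pi\omega=(\zeta-\hat\zeta)-\Pi(\omega-\hat\xi)$. The pair $(\omega-\hat\xi,\zeta-\hat\zeta)$ has covariance $K+\diag(N,0)$ and is independent of $U$. So $\zeta-\Pi\omega$ has covariance $F$ and is independent of $(U,\omega-\hat\xi)$, hence of $\omega$. Thus the law of $\zeta$ given $\omega$ is $\cN(\Pi\omega,F)$. Computing the same law from the covariance $K^-+\diag(N,0)$ of $(\omega,\zeta)$ gives
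\begin{align}
\Psi[x,z]&=(x-z)\T(P^-+N)^{-1}(x-z)+z\T S^{-1}z-x\T(D^-+N)^{-1}x,\label{psi}\\
\frac{|G||M+N|}{|D+N|}&=\frac{|S||P^-+N|}{|D^-+N|}.\label{det}
\end{align}
Substituting \eqref{det} in \eqref{val} proves the second identity in \eqref{match}.

Next consider
\[
\pi=\xi-\zeta-\eta=(\hat\xi-T\hat\zeta)+(T-I)\zeta.
\]
It is a function of $(U,\zeta)$, so it is independent of $\eta$ and has covariance $P^--M$. It is also independent of $\zeta$, because $\xi-\zeta$ and $\eta$ are uncorrelated with $\zeta$. But \eqref{slack} gives $\Phi\pi=\Phi(T-I)\zeta$, so both sides vanish. This proves (C4) and, since $S\succ0$, that $\Phi(T-I)=0$.

Consequently $\Theta[x,z]=(x-z)\T\Phi(x-z)+\Psi[x,z]$. By Lemma~\ref{lem:enh}, $(P^-)^{-1}-\Phi=(P^-+N^0)^{-1}$. Together with \eqref{forms} and \eqref{psi}, this gives \eqref{ind}.
\end{proof}

To pass from weights to distortions we estimate slopes.

\begin{lemma}\label{lem:slope}
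Let $\varphi$ be convex on $(0,\infty)^2$, with $R^*\le\varphi\le R^*+\beta$ for a constant $\beta\ge0$. Put $k_i=\exp\{(2\beta+p+1)/p_i\}$. If $\Delta_i\le1/(\kappa k_i)$ for $i=1,2$, and $-\lambda/2$ is a subgradient of $\varphi$ at $\Delta$, then
\[
\kappa\,\frac{k_i}{k_i-1}\le\lambda_i\le\frac{4\beta+3p}{\Delta_i},\qquad i=1,2.
\]
\end{lemma}
\begin{proof}
Put $s(\Delta)=\frac1{2n}\sum_t\log|Q_t|-\sum_i\frac{p_i}2\log(\Delta_i/p_i)$. Since $P_t^-\succeq Q_t$ in \eqref{nrdf}, the inequalities of Hadamard and Jensen give $R^*\ge s$. If both distortions are at most $1/\kappa$, the choice $P_t=\diag(\frac{\Delta_1}{p_1}I,\frac{\Delta_2}{p_2}I)$ satisfies $P_t\preceq Q_t\preceq P_t^-\preceq2Q_t$. Hence
\[
s\le\varphi\le s+\beta+\tfrac p2\log2\qquad\text{on }(0,1/\kappa]^2.
\]
The subgradient inequality with $\Delta_i$ replaced by $k_i\Delta_i$ gives
\[
\lambda_i(k_i-1)\Delta_i\ge p_i\log k_i-2\beta-p\log2\ge1.
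\]
With $\Delta_i$ replaced by $\Delta_i/2$, it gives $\lambda_i\Delta_i/4\le\beta+p\log2$.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
Consider any tuple \eqref{src}.

(a) For all $\mu\ge0$, $\lambda^b\ge0$ and $\lambda^e$ satisfying \eqref{cond}, the infimum of $\ell$ over $\cO$ equals its infimum over Gaussian realizations.

(b) For all positive $\Delta^b,\Delta^e$ satisfying \eqref{thr},
\[
\cR_n(\Delta^b,\Delta^e)=\{(R_b,R):(R_b,R,\Delta^b,\Delta^e)\in\cG\}.
\]
\end{theorem}
\begin{proof}
In both parts, one direction is Theorem~\ref{thm:ach}.

(a) For $\varepsilon>0$ apply Theorem~\ref{thm:kkt} with $\Lambda^b+\varepsilon I$ in place of $\Lambda^b$. Let $w_\varepsilon$ be the performance vector of the minimizer. A code that achieves $w=(R_b,R,\Delta^b,\Delta^e)$ has $d(D')\le\Delta^b$ and $d(P')\le\Delta^e$. Theorem~\ref{thm:lb} and \eqref{match} then give
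\[
\ell(w)+\varepsilon(\Delta_1^b+\Delta_2^b)\ge\ell(w_\varepsilon)-\frac\alpha n\sum_{t=1}^n\log|I+\varepsilon Q_t^{-1}|.
\]
Therefore
\begin{equation}\label{lim}
\ell(w)\ge\limsup_{\varepsilon\downarrow0}\ell(w_\varepsilon)\qquad\text{for all }w\in\cO.
\end{equation}

(b) The function $g(R_b,\Delta^b,\Delta^e)=\inf\{R:(R_b,R,\Delta^b,\Delta^e)\in\cG\}$ is convex and nonincreasing. We claim that, for all positive distortions,
\begin{equation}\label{sand}
R^*(\Delta^e)\le g(R_b,\Delta^b,\Delta^e)\le R^*(\Delta^e)+R^*(\Delta^b)\qquad\text{if }R_b\ge R^*(\Delta^b).
\end{equation}
The lower bound follows from Theorem~\ref{thm:ach} and Lemma~\ref{lem:cut}. For the upper bound, let $(\tilde D_t)$ and $(\tilde P_t)$ attain \eqref{nrdf} at $\Delta^b$ and $\Delta^e$. Put $J_t=\tilde D_t^{-1}-(\tilde D_t^-)^{-1}$ and $J_t'=\tilde P_t^{-1}-(\tilde P_t^-)^{-1}$. Define a realization by
\[
\varepsilon_t=\varepsilon>0,\qquad K_t^{-1}=(K_t^-)^{-1}+\diag(J_t,0),\qquad P_t^{-1}=M_t^{-1}+J_t'.
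\]
Then $D_t^{-1}=(D_t^-)^{-1}+J_t$ and $|K_t^-|/|K_t|=|I+D_t^-J_t|$. So $D_t\to\tilde D_t$ and $r_b\to R^*(\Delta^b)$ as $\varepsilon\downarrow0$. By induction, $M_t\preceq P_t^-\preceq\tilde P_t^-$ and $P_t\preceq\tilde P_t$. Hence $|M_t|/|P_t|=|I+M_tJ_t'|\le|\tilde P_t^-|/|\tilde P_t|$. This proves \eqref{sand}.

Now let $(R_b,R)\in\cR_n(\Delta^b,\Delta^e)$ and $R_b'>R_b$. By Lemma~\ref{lem:cut}, $R_b'>R^*(\Delta^b)$. So $g$ is finite near $(R_b',\Delta^b,\Delta^e)$, and has there a subgradient $-(\mu,\lambda^b/2,\lambda^e/2)$ with $\mu,\lambda^b,\lambda^e\ge0$. Apply Lemma~\ref{lem:slope} to $\varphi=g(R_b',\Delta^b,\cdot)$ with $\beta=R^*(\Delta^b)$. By \eqref{thr} it gives $\lambda_i^e\ge\kappa$, so \eqref{cond} holds. Part (a) and the subgradient inequality yield
\[
\ell(R_b',R,\Delta^b,\Delta^e)\ge\inf_{\cG}\ell\ge\ell\big(R_b',g(R_b',\Delta^b,\Delta^e),\Delta^b,\Delta^e\big).
\]
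Thus $R\ge g(R_b',\Delta^b,\Delta^e)$, that is, $(R_b',R,\Delta^b,\Delta^e)\in\cG$. Let $R_b'\downarrow R_b$.
\end{proof}

\subsection{Example: A Stationary Scalar Process}
Let $p=1$, with one fidelity criterion at each decoder. Let $A_t=a$ for $1\le t<n$, where $0<|a|<1$. Let $Q_1=q/(1-a^2)$ and $Q_t=q$ for $t\ge2$. Write $D$ and $P$ for the base and enhancement distortions, with $0<P<D<Q_1$, and put
\[
P^-=a^2P+q,\qquad D^-=a^2D+q,\qquad S=a^2(D-P),\qquad u=D^--D,\qquad\bar\rho=\frac{\sqrt{uS}}{D^-}\in(0,1).
\]
Let $\cR_\infty$ be the set of $(R_b,R)$ such that, for each $\epsilon>0$, $(R_b+\epsilon,R+\epsilon)\in\cR_n(D,P)$ for all large $n$.

\begin{theorem}\label{thm:scalar}
Suppose $a^2P\le q$. Then $(R_b,R)\in\cR_\infty$ if and only if, for some $\rho\in[0,\bar\rho]$,
\begin{align*}
R_b&\ge r_b(\rho)=-\frac12\log\Big(1-\rho^2-\frac{(\sqrt u-\rho\sqrt S)^2}{P^-}\Big),\\
R&\ge r(\rho)=\frac12\log\frac{P^-}P-\frac12\log(1-\rho^2).
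\end{align*}
The ``if'' part holds without the assumption $a^2P\le q$.
\end{theorem}
\begin{proof}
Let $K=K^--bb\T$, where $b=(\sqrt u,\rho\sqrt S)\T$ and $K^-$ is formed from $D^-$ and $S$. The first diagonal entry of $K$ is $D$, and
\[
G=S(1-\rho^2),\qquad M=P^--\frac{(\sqrt u-\rho\sqrt S)^2}{1-\rho^2}.
\]
For $0<\rho\le\bar\rho$ put $N=\sqrt{uS}/\rho-D^-\ge0$. Direct substitution gives
\begin{equation}\label{sc}
\frac1{M+N}=\frac{(1-\rho^2)(D^-+N)}{(D+N)(P^-+N)}=\frac1{D+N}+\frac{a^2(D-P)}{(P^-+N)(D^-+N)}.
\end{equation}
Since $a^2<1$, $P^->P$ and $D^->D$, the right side is at most $1/(P+N)$. Hence $M\ge P$, and by continuity this also holds at $\rho=0$.

\emph{Achievability.} Use $(\varepsilon_t,K_t,P_t)=(0,K,P)$ for $t\ge2$. At $t=1$ take $P_1=P$ and $K_1^{-1}=(K_1^-)^{-1}+\diag(1/D-1/D_1^-,0)$. Then $D_1=D$, and $M_1\ge P$ for small $\varepsilon_1>0$. The rates tend to $(r_b(\rho),r(\rho))$ as $n\to\infty$, and Theorem~\ref{thm:ach} applies.

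\emph{Converse.} Let $0<\rho<\bar\rho$. Take $\varepsilon=0$, $\mu=M/N$, $N_t^0=N_t^1=0$ and $(D_t,M_t,P_t,N_t)=(D,M,P,N)$ for all $t$. Then (C3) holds, and (C4) holds with $\Phi_t=0$. Define $\Lambda_t^b,\Lambda_t^e$ by the equalities in (C1) and (C2). They are constant for $t<n$, and $\Lambda_t^b\ge0$. For $t<n$ the inequality in (C2) reads
\[
\frac1P\ge\frac{a^2}{P^-}\Big(1+\frac M{P^-+N}\Big).
\]
It holds because $M\le P^-$ and $2a^2P\le P^-$, and it implies $\Lambda_t^e\ge0$. By \eqref{sc}, $v_t=2\mu r_b(\rho)+2r(\rho)$ for $t\ge2$. Since $D_n',P_n'\le Q_1$, the end terms in Theorem~\ref{thm:lb} are bounded. Every $(R_b,R)\in\cR_\infty$ therefore satisfies
\begin{equation}\label{half}
\mu\big(R_b-r_b(\rho)\big)+R-r(\rho)\ge0.
\end{equation}
As $\rho\downarrow0$ we have $\mu\to0$, so $R\ge r(0)$. As $\rho\uparrow\bar\rho$ we have $\mu\to\infty$, so $R_b\ge r_b(\bar\rho)$. Let $\rho_0$ be the largest $\rho\in[0,\bar\rho]$ with $r(\rho)\le R$. If $\rho_0=\bar\rho$ we are done. Otherwise \eqref{half} gives $R_b\ge r_b(\rho)$ for all $\rho\in(\rho_0,\bar\rho)$, and hence at $\rho_0$.
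\end{proof}

\begin{remark}
The per unit time NRDF at distortion $P$ is $\frac12\log(P^-/P)$ \cite{tsm}. Thus $a^2P\le q$ holds whenever this rate is at least half a bit. It holds at all distortions if $a^2\le1/2$. The total rate equals its NRDF only at $\rho=0$, and the base rate equals its NRDF $\frac12\log(D^-/D)$ only at $\rho=\bar\rho$. So the process is not successively refinable. With an optimal base layer, the least excess total rate is exactly
\[
-\frac12\log\Big(1-\frac{a^2(D-P)\,(q-(1-a^2)D)}{(a^2D+q)^2}\Big).
\]
\end{remark}

\begin{remark}\label{rem:fail}
Some restriction on $P$ is needed in Theorem~\ref{thm:scalar}. Take $P=1$ and $D=2$. Apply the achievability part to every $\tau$th sample, $\tau\in\{1,2\}$, and predict the other samples. In the limit $a\to1$, the distortions at the coded samples must be $1-(\tau-1)q/2$ and $2-(\tau-1)q/2$. With $\rho=y\sqrt{\tau q}$, the per unit time rates satisfy
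\[
\frac{2(R_b+R)}q=1+2y^2+(1-y)^2-\frac q2\big(1+(1-y)^2\big)+\frac{\tau q}2\big(y^4+(y^2+(1-y)^2)^2-(1-y)^2\big)+O(q^2).
\]
The minimum is attained near $y=1/3$ and equals $\frac53-\frac{13}{18}q-\frac5{81}\tau q+O(q^2)$. For small $q$, and by continuity for $a$ close enough to $1$, the scheme with $\tau=2$ thus achieves a point outside the region in Theorem~\ref{thm:scalar}.
\end{remark}

\subsection{Application: The Nonanticipative Gray--Wyner Network}
In this network the encoder sends, at each time, one common and two private messages, at rates $R_0,R_1,R_2$. Decoder $i$ receives the common message and the $i$th private message, and reproduces $X_{i,t}$ at time $t$ with average distortion at most $\Delta_i$. Each message is prefix-free given what all of its recipients already know. Achievability is defined as before. The least sum rate is $R^*(\Delta)$, and it is attained by simulating the test channel of \cite{cs} on the common link. The least $R_0$ compatible with this sum rate is the nonanticipative analog of lossy common information \cite{var,xlc}.

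\begin{theorem}\label{thm:gw}
Let $n\ge2$, $A_t=A$ for $1\le t<n$, and $Q_t=Q$ for $t\ge2$. Suppose that $(C_1,A)$ and $(C_2,A)$ are observable, and that $0<\Delta_i\le\kappa^{-1}e^{-(p+1)/p_i}$ for $i=1,2$. There is $\theta>0$, independent of $n$, such that every achievable triple satisfies
\[
R_0+R_1+R_2\ge R^*(\Delta)+\theta(R_1+R_2)-\frac1n.
\]
In particular, at the least sum rate $R_0\ge R^*(\Delta)-1/(\theta n)$.
\end{theorem}
\begin{proof}
Below, $c$ denotes constants that depend only on $(A,Q_1,Q,\Delta)$. Let $-\lambda/2$ be a subgradient of $R^*$ at $\Delta$. Lemma~\ref{lem:slope} with $\beta=0$ gives $\lambda_i-\kappa\ge1/c$ and $\lambda_i\le c$. For $0<\mu\le1$ choose
\[
\lambda^b=\alpha(\lambda_1-\kappa,0),\qquad\lambda^e=\alpha(\kappa,\lambda_2).
\]
Then \eqref{cond} holds. Consider the realization that gives $w_\varepsilon$ in \eqref{lim}. By (C2), $\kappa I\preceq(P_t+N_t^1)^{-1}\preceq cI$. Hence $P_t\preceq I/\kappa$ and $M_t\preceq P_t^-\preceq cI$. By \eqref{match},
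\begin{equation}\label{tr}
\log(|M_t|/|P_t|)\le c\,\tr(M_t-P_t).
\end{equation}

Evaluate $K_t^{-1}\succeq(K_t^-)^{-1}$ at $(T_tz,z)$, using \eqref{forms}. This gives $G_t^{-1}-S_t^{-1}\succeq(T_t-I)\T(P_t^-)^{-1}(T_t-I)$. Therefore
\[
\tr\big((P_t^-)^{-1}(T_t-I)G_t(T_t-I)\T\big)\le\tr(I-S_t^{-1}G_t)\le\gamma_t.
\]
Also $T_tG_tT_t\T\succeq\frac12G_t-(T_t-I)G_t(T_t-I)\T$, and $G_t\succeq e^{-\gamma_t}S_t$ because $G_t\preceq S_t$. Put $\bar D_t=D_t-P_t=M_t-P_t+T_tG_tT_t\T$. It follows that
\[
\bar D_t\succeq M_t-P_t,\qquad\text{and}\qquad\bar D_t\succeq\tfrac16A\bar D_{t-1}A\T-c\gamma_tI\quad\text{if }t\ge2,\ \gamma_t\le1.
\]
Let $s\le n-p+1$, and suppose that $\gamma_{s+1},\dots,\gamma_{s+p-1}\le1$. Iterate these inequalities from time $s$, and use $\sum_{k=0}^{p-1}(C_1A^k)\T C_1A^k\succ0$. The result is
\[
\tr(M_s-P_s)\le c\sum_{k=0}^{p-1}\big\{\tr(C_1\bar D_{s+k}C_1\T)+\gamma_{s+k}\big\}.
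\]
The left side is always at most $c$, so this bound also holds when some $\gamma_{s+k}>1$. For the same reason, the remaining times $s$ contribute at most $c$ in total. With \eqref{tr} and $\bar\gamma=\frac1n\sum_t\gamma_t$, we obtain
\[
2(r-r_b)\le c\big\{d_1(\bar D)+\bar\gamma+1/n\big\}.
\]
We may thus fix $\mu>0$, independently of $n$ and $\varepsilon$, so that $2\mu(r-r_b)\le(\lambda_1-\kappa)d_1(\bar D)+\bar\gamma+1/n$. By \eqref{red}, $2r\ge2R^*(d(P))+\bar\gamma$. Hence
\begin{align*}
\ell(w_\varepsilon)&=\alpha\big\{2r+\lambda\cdot d(P)+(\lambda_1-\kappa)d_1(\bar D)\big\}-2\mu(r-r_b)\\
&\ge\alpha\big\{2R^*(d(P))+\lambda\cdot d(P)\big\}-1/n\ \ge\ \alpha\big\{2R^*(\Delta)+\lambda\cdot\Delta\big\}-1/n.
\end{align*}

A Gray--Wyner code is a two-layer code whose base message consists of the common and the first private message. It has $R_b=R_0+R_1$, $R=R_0+R_1+R_2$, $\Delta_1^b=\Delta_1$ and $\Delta^e=\Delta$. The base decoder may reproduce $X_{2,t}$ by zero. By \eqref{lim},
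\[
R_0+R_1+R_2\ge R^*(\Delta)+\frac\mu\alpha R_2-\frac1n.
\]
Exchange the two decoders and average the two inequalities.
\end{proof}

\begin{remark}
For a pair of scalar processes, the observability assumption says that both off-diagonal entries of $A$ are nonzero, however small. At small distortions and long horizons, all of the rate must then be common. For a memoryless Gaussian pair, by contrast, the least common rate at small distortions is Wyner's common information \cite{var,xlc}, which stays bounded while the sum rate grows.
\end{remark}

\section{Conclusions and open problems}
The rate region of nonanticipative successive refinement is determined for multivariate Gaussian Markov tuples with individual square-error criteria, under condition \eqref{thr} on the enhancement distortions. It is given in closed form for stationary scalar processes with $a^2P\le q$. For observable time-invariant tuples at small distortions, it forces the private rates of a Gray--Wyner code of least sum rate to be $O(1/n)$.

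Two problems remain open. The first is whether $\cO=\cG$ at large enhancement distortions. Remark~\ref{rem:fail} shows that the scalar closed form fails there, but the better scheme is still Gaussian. The second is the full nonanticipative Gray--Wyner region, where neither decoder's information contains the other's.

\end{document}
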